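# Stabilizability and optimal control of differential-algebraic equations with infinite input index

Claude

*Autonomous unpublished manuscript*

**Summary.** We study linear time-invariant differential-algebraic equations (DAEs) given by bounded operators between Hilbert spaces, without any regularity or index assumption. In this generality even a uniform Hautus test does not imply stabilizability. We identify the missing condition as a growth bound for the potential of a curvature, which takes the place of the input index. A Hautus condition and this curvature condition on the right half-plane imply that every initial value which is consistent on a sufficiently long interval has finite cost. Both are also necessary if the kernel of the system pencil is finite-dimensional. On the whole plane, the same statements hold for null controllability. For arbitrary input spaces, a Hautus inequality with constant $O((1+\operatorname{Re}s)^{-\vartheta})$ implies stabilizability for $\vartheta>1/2$, but not for $\vartheta=1/2$. For stabilizable DAEs with coercive stage cost, we construct a well-posed augmented system and the optimal feedback, and show that unconstrained model predictive control with a long horizon is stabilizing.

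**Keywords:** differential-algebraic equation, Hautus test, input index, optimal control, model predictive control

## 1 Introduction

Let $X$, $U$, $Z$ be separable complex Hilbert spaces, and let $E,A:X\to Z$ and $B:U\to Z$ be bounded linear operators. Our subject is the system

$$\boxed{\tfrac{\mathrm d}{\mathrm dt}Ex(t)=Ax(t)+Bu(t),\qquad (Ex)(0)=x^0.}\tag{DAE}$$

The pencil $sE-A$ need not be invertible anywhere, and where it is, the inverse may grow arbitrarily fast. We abbreviate

$$W=X\times U,\quad w=(x,u),\quad \mathcal E=[E,0],\quad \mathcal A=[A,B],\quad L(s)=s\mathcal E-\mathcal A,\quad K(s)=\ker L(s).$$

A *solution* on an interval is a function $w\in L^2_{\rm loc}$ whose *state* $y=\mathcal Ew$ lies in $H^1_{\rm loc}$ and satisfies $\dot y=\mathcal Aw$. For $T\in(0,\infty]$, let $\mathfrak B_T$ be the set of solutions in $L^2(0,T;W)$. Their initial values $y(0)$ form the space $\mathcal X_T$ of values that are *consistent for the horizon* $T$.

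Given a bounded, self-adjoint and coercive weight $S$, we equip $W$ with the norm $\|w\|^2=\langle Sw,w\rangle$. The optimal control problem reads

$$\boxed{\text{Minimize}\ \int_0^T\|w(t)\|^2\,\mathrm dt\quad\text{subject to}\quad w\in\mathfrak B_T,\ \ (\mathcal Ew)(0)=x^0,}\tag{OCP}$$

and its optimal value is denoted by $V_T(x^0)$.

Ilchmann, Leben, Witschel and Worthmann [1] solve this problem for regular single-input systems in finite dimensions. They introduce the *input index* $\omega$, the number of derivatives of $u$ that enter the solution. Adjoining these derivatives to the state gives an *augmented system* of ordinary differential equations. The Hautus test decides whether it is stabilizable, and the optimal feedback and the basis for model predictive control (MPC) follow.

In Hilbert space the input index can be infinite. This happens for the heat equation with Cauchy data at one end. No finite augmentation exists then, and the algebraic part alone can prevent stabilization. We determine when the approach survives.

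Our main result, Theorem 4, states that a Hautus condition and a curvature condition imply stabilizability. Both are necessary when $K(s)$ is finite-dimensional, and null controllability is characterized in the same way. Suppose, for instance, that $\dim U<\infty$ and $sE-A$ is invertible on a right half-plane, and put $G(s)=(sE-A)^{-1}B$. Then the additional condition is

$$\log\det\bigl(I+G(s)^*G(s)\bigr)=h(s)+O(\operatorname{Re}s)\qquad\text{for some harmonic function }h$$

on a right half-plane. In the setting of [1] it holds with $h(s)=2\omega\log|s|$.

Earlier work falls into two groups. The first concerns DAEs. In finite dimensions, regularity is dispensed with in [2,3]. In Hilbert space, Gernandt and Reis [4] treat optimal control under a growth condition on the pseudo-resolvent. Alalabi and Morris [5] treat equations that decouple into a dynamic and an algebraic part. Solvability of structured irregular equations is studied in [6].

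The second group concerns Hautus tests for $C_0$-semigroups. The test of Russell and Weiss [7] for exact observability is not sufficient in general [8], although such tests suffice for unitary groups [9] and certain other groups [10]. For finiteness of the cost, necessity of a Hautus test is due to Weiss and Rebarak [11]. Kunisch, Wang and Yu [12] prove sufficiency for stabilizability in special classes. For arbitrary semigroups and groups, see Corollary 8 below.

The method comes from complex analysis. We use Hörmander's weighted estimate [13] in the manner of Skoda's division theorem [14]. Curvature conditions with a *bounded* potential, and their necessity in finite rank, occur in the work of Treil and Wick on the corona problem [15]. Here the potential may grow linearly, and its slope becomes a time delay. The augmented system rests on the known link between optimal control and shift-invariant subspaces, see Opmeer and Staffans [16].

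Section 2 contains the criterion, its consequences and two examples. The augmented system is constructed in Section 3. Feedback and MPC are treated in Section 4. Appendix A lists the classical results we use, and Appendix B contains the longer proofs.

**Notation.** We write $\sigma=\operatorname{Re}s$, and $\widehat w$ for the Laplace transform of $w$. The Wirtinger derivatives are $\partial,\bar\partial$, so that $\Delta=4\partial\bar\partial$. Double integrals are taken with respect to area. The orthogonal projection onto $K(s)$ is $\Pi(s)$. The right shift by $t$ is $\Sigma_t$ and the left shift is $\Sigma_t^*$. The constant $C$ is independent of $s$ and may change from line to line.

## 2 Differential-algebraic systems

On $\mathfrak B_T$ we have $\|\mathcal Ew\|_{H^1}\le C\|w\|_{L^2}$. Thus $\mathfrak B_T$ is closed and the map $w\mapsto y(0)$ is bounded. Each $x^0\in\mathcal X_T$ therefore has a unique optimal solution, which depends linearly on $x^0$. With the norm $V_T^{1/2}$, the space $\mathcal X_T$ is a Hilbert space continuously embedded in $Z$. As $T$ grows, $V_T$ increases and $\mathcal X_T$ decreases. Solutions can be shifted, and they can be concatenated when their states match.

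Taking the Laplace transform of the integrated equation shows that $w\in L^2(0,\infty;W)$ is a solution with initial value $x^0$ if, and only if,

$$L(s)\widehat w(s)=x^0\qquad(\sigma>0).\tag{1}$$

Now let $w\in\mathfrak B_T$ with $T<\infty$, and let $\chi$ be Lipschitz with $\chi(0)=1$ and $\chi=0$ on $[T,\infty)$. Integration by parts gives

$$L(s)\,\widehat{\chi w}(s)=x^0+\mathcal E\,\widehat{\dot\chi w}(s)\qquad(s\in\mathbb C).\tag{2}$$

**Definition 1.** (DAE) is *stabilizable* if $\mathcal X_\tau=\mathcal X_\infty$ for some $\tau<\infty$. It is *null controllable* if, for some $\tau<\infty$, every $x^0\in\mathcal X_\tau$ is the initial value of a compactly supported solution on $[0,\infty)$.

In finite dimensions $\mathcal X_\tau$ is the same for all finite $\tau$, and stabilizability is the behavioural notion of [1]. In general, Definition 1 is exactly what MPC requires, see Theorem 13.

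**Lemma 2.** Let $\mathcal X_\tau=\mathcal X_\infty$. Then $V_\infty\le\gamma V_\tau$ for some $\gamma>1$. With $q=1-1/\gamma$, every optimal solution for a horizon $T\in[\tau,\infty]$ satisfies

$$\int_{j\tau}^T\|w\|^2\,\mathrm dt\le q^jV_T(x^0)\qquad(j\in\mathbb N_0,\ j\tau\le T).$$

*Proof.* The first claim follows from the closed graph theorem. Put $c(t)=\int_t^T\|w\|^2$. Tails of optimal solutions are optimal. Hence, for $t+\tau\le T$,
$$c(t)=V_{T-t}(y(t))\le V_\infty(y(t))\le\gamma V_\tau(y(t))\le\gamma\bigl(c(t)-c(t+\tau)\bigr),$$
so that $c(t+\tau)\le q\,c(t)$. ∎

**Definition 3.** The *input curvature* of (DAE) is

$$\kappa(s)=\sup_{k\in K(s),\ \|k\|\le1}\ \inf\bigl\{\|\xi\|^2 : L(s)\xi=\mathcal Ek\bigr\}\in[0,\infty].$$

If $F(s):\mathbb C^m\to W$ is holomorphic and injective with range $K(s)$, then by Lemma B.1

$$4\kappa\le\Delta\log\det(F^*F)\le4m\kappa.\tag{3}$$

We consider the following conditions, each with either sign.

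- **(H$_\pm$)** There are $\tau,C>0$ such that, whenever $\pm\sigma\ge0$ and $x^0\in\mathcal X_\tau$, the equation $L(s)\xi=x^0$ has a solution with $\|\xi\|\le Ce^{C|\sigma|}V_\tau(x^0)^{1/2}$.
- **(C$_\pm$)** On some half-plane $\pm\sigma>\sigma_0\ge1$ there is a real $C^2$ function $\varphi$ with $\Delta\varphi\ge\kappa$ and $|\varphi(s)|\le C|\sigma|$.

**Theorem 4.**

(i) If (H$_+$) and (C$_+$) hold, then (DAE) is stabilizable. If (H$_-$) and (C$_-$) hold as well, then it is null controllable.

(ii) Stabilizability implies (H$_+$). Null controllability implies (H$_+$) and (H$_-$).

(iii) Suppose that $\dim K(s_0)<\infty$ for some $s_0$ with $\operatorname{Re}s_0\ge0$. Then stabilizability implies (C$_+$), and null controllability implies (C$_+$) and (C$_-$). In this case both statements in (i) are equivalences.

The proof is in Appendix B. The hypothesis of (iii) holds if $\dim U<\infty$ and $s_0E-A$ is injective. None of the properties in Theorem 4 changes when the norm of $W$ is replaced by an equivalent one. We therefore take $S=I$ in the rest of this section.

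**Remark 5.** Consider the algebraic system $\frac{\mathrm d}{\mathrm dt}Nx=x+bu$ of [1], with a nilpotent matrix $N$ and $b\ne0$. Here $G(s)=-\sum_is^iN^ib$ is a polynomial of degree $\omega$, and (3) gives $4\kappa=\Delta\log(1+\|G\|^2)$. By Green's formula,

$$\omega=\frac1\pi\iint_{\mathbb C}\kappa .$$

Thus $\kappa/\pi$ distributes the input index over the complex plane. Condition (C$_+$) permits infinite total mass, but restricts how it is distributed far to the right. ⋄

**Corollary 6.** Let $\dim U=m<\infty$, and let $sE-A$ be boundedly invertible on a right half-plane. Then (DAE) is stabilizable if, and only if, (H$_+$) holds and there is a harmonic function $h$ on some right half-plane with

$$\bigl|\log\det(I+G(s)^*G(s))-h(s)\bigr|\le C\sigma .$$

*Proof.* Apply (3) to $F=\binom GI$ and put $p=\log\det F^*F$. If $h$ exists, then $\varphi=p-h$ satisfies (C$_+$).

Conversely, let $\varphi$ and $C$ be as in (C$_+$). By (3), the function $p+4m(C\sigma-\varphi)$ is superharmonic, and it lies between $p$ and $p+8mC\sigma$. Since $p$ is subharmonic, (A4) provides a harmonic function between the same bounds. Now apply Theorem 4. ∎

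Condition (H$_\pm$) refers only to consistent initial values. It follows from the more familiar *Hautus inequality*

$$\|E^*p\|^2\le\beta(\sigma)^2\bigl(\|(sE-A)^*p\|^2+\|B^*p\|^2\bigr)\qquad(p\in Z)\tag{4}$$

on $\pm\sigma\ge0$ with a bounded function $\beta$. Indeed, by (A3), inequality (4) says that for each $z\in W$ the equation $L(s)\xi=\mathcal Ez$ has a solution with $\|\xi\|\le\beta(\sigma)\|z\|$. Applying this to the last term of (2) gives (H$_\pm$) for every $\tau$.

**Corollary 7.** Let $U$ be arbitrary, and let $\beta$ be bounded, continuous and square integrable. If (4) holds for $\sigma\ge0$, then (DAE) is stabilizable. If (4) holds on $\mathbb C$, then (DAE) is null controllable.

*Proof.* We have $\kappa(s)\le\beta(\sigma)^2$. Hence $\varphi(s)=\int_0^\sigma\int_0^t\beta(r)^2\,\mathrm dr\,\mathrm dt$ satisfies the required curvature conditions. ∎

Evolution equations are a special case. Let $A_0$ generate a $C_0$-semigroup on $X$, and let $Z=X_{-1}$ be its extrapolation space. Take $E$ to be the embedding and $A$ the extension of $A_0$. Let $B:U\to X_{-1}$ be bounded. Identifying the dual of $X_{-1}$ with $D(A_0^*)$, inequality (4) with constant $\beta$ becomes

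$$\|p\|^2\le C\bigl(\|(\bar s-A_0^*)p\|^2+\|B^*p\|^2\bigr)\qquad(p\in D(A_0^*)).\tag{5}$$

**Corollary 8.** In this setting, every $x^0\in X$ has a solution in $L^2(0,\infty;X\times U)$ if, and only if, (5) holds for $\sigma\ge0$. If $A_0$ generates a group, every $x^0\in X$ has a compactly supported solution if, and only if, (5) holds on $\mathbb C$.

*Proof.* We have $X\subseteq\mathcal X_\tau$ with $V_\tau(x^0)\le C\|x^0\|^2$, and every solution has $y(t)\in X$ for almost all $t$. By concatenation, the two properties are those of Definition 1.

For large $\sigma$, and for large $|\sigma|$ in the group case, the resolvent estimate gives (4) with $\beta=C/|\sigma|$. Thus (5) implies (4) with $\beta=C/(1+|\sigma|)$, and Corollary 7 applies. Conversely, Theorem 4(ii) gives (5) on vertical strips, and the resolvent estimate gives it elsewhere. ∎

For semigroups, (C$_+$) thus follows from the Hautus inequality. We turn to systems of infinite input index.

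**Example 9.** On $X=Z=L^2(0,1)$, let $(Ex)(\zeta)=\int_0^\zeta(\zeta-r)x(r)\,\mathrm dr$ and $A=I$. For $u\in\mathbb C$, let $Bu$ be the constant function $-u$. This describes
$$x_t=x_{\zeta\zeta},\qquad x(t,0)=u(t),\qquad x_\zeta(t,0)=0.$$
The operator $E$ is quasi-nilpotent and $G(s)=\cosh(\sqrt s\,\cdot)$. For $\sigma>1$,

$$\log(1+\|G(s)\|^2)=2\operatorname{Re}\sqrt s-\tfrac12\log|s|+O(1),$$

and the leading terms are harmonic.

The equation $L(s)(x,u)=Ez$ means $sx-x''=z$, $x'(0)=0$, $u=x(0)$. For $\sigma\ge0$, its solution with $x(1)=0$ satisfies $\|x\|+|u|\le2\|x'\|\le2\|z\|$. Hence (H$_+$) holds, and Corollary 6 yields stabilizability. ⋄

The next family shows that the curvature condition cannot be omitted. Let $X=Z=\ell^2(\mathbb N_0)$, $U=\mathbb C$, $Ee_{k-1}=k^{-\nu}e_k$, $A=I$ and $Bu=ue_0$. Then (DAE) reads

$$0=x_0+u,\qquad k^{-\nu}\dot x_{k-1}=x_k\quad(k\ge1),\tag{6}$$

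so that $x_k=-u^{(k)}/(k!)^\nu$.

**Proposition 10.** For $\nu\ge1/2$, system (6) satisfies (4) on $\mathbb C$ with $\beta(\sigma)=C(1+|\sigma|)^{-1+1/(2\nu)}$. It is null controllable if $\nu>1$, and it is not stabilizable if $1/2\le\nu\le1$.

The proof is in Appendix B. By Corollary 7, the Hautus inequality with $\beta=C(1+\sigma)^{-\vartheta}$ implies stabilizability for $\vartheta>1/2$. The case $\nu=1$ shows that it does not for $\vartheta=1/2$.

## 3 Optimal control

From now on, (DAE) is stabilizable, with $\tau,\gamma,q$ as in Lemma 2. We write $\mathcal X=\mathcal X_\infty$ and $V=V_\infty$.

The input $u$ cannot in general be chosen freely. In [1] it is replaced by $u^{(\omega)}$. The following theorem supplies a free input for any index.

**Theorem 11.** Let (DAE) be stabilizable. There are a Hilbert space $\mathcal V$ and a linear map $w\mapsto v$ from the solutions on $[0,\infty)$ to $L^2_{\rm loc}([0,\infty);\mathcal V)$ with the following properties.

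(i) The map commutes with left shifts, and $w\mapsto(x^0,v)$ is a bijection onto $\mathcal X\times L^2_{\rm loc}([0,\infty);\mathcal V)$.

(ii) For all $t\ge0$,
$$\int_0^t\|w\|^2\,\mathrm dr+V(y(t))=V(x^0)+\int_0^t\|v\|^2\,\mathrm dr.\tag{7}$$

(iii) The optimal solution for $T=\infty$ is the one with $v=0$. Its state is $y(t)=\mathbb T(t)x^0$, where $\mathbb T$ is an exponentially stable $C_0$-semigroup on $\mathcal X$.

(iv) $\dim\mathcal V=\dim K(s)$ for every $s$ with $\sigma>0$.

The proof is in Appendix B. By (7), the map $(x^0,v|_{[0,t]})\mapsto(y(t),w|_{[0,t]})$ is well defined and isometric. Together with (i) and (iii), this gives a well-posed linear system in the sense of [17], with input $v$, state $Ex$ and output $(x,u)$. We call it the *augmented system*. Identity (7) is its Riccati equation in integrated form, and $v$ measures the deviation from optimal control.

## 4 Feedback and model predictive control

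**Proposition 12.** Let (DAE) be stabilizable, and let $\mathbb A$ be the generator of $\mathbb T$. There is an operator $\mathbb K:D(\mathbb A)\to W$, bounded in the graph norm, such that for $x^0\in D(\mathbb A)$ the optimal solution for $T=\infty$ satisfies $(x(t),u(t))=\mathbb K\,(Ex)(t)$.

*Proof.* Identify $\mathcal X$ isometrically with the space of optimal solutions. Then $\mathbb T$ is the left shift, and $D(\mathbb A)$ is continuously embedded in $H^1(0,\infty;W)$. Let $\mathbb K$ be evaluation at $t=0$. ∎

MPC approximates this feedback without knowledge of the augmented system. Fix a sampling time $\delta>0$ and a finite horizon $T\ge\delta$. At each time $j\delta$, solve (OCP) from the current state, without terminal conditions, and follow the optimal solution for time $\delta$.

**Theorem 13.** Let (DAE) be stabilizable and $T\ge\tau+\delta$. Put

$$\varepsilon=\gamma q^{\lfloor T/\tau\rfloor-1},\qquad n=\lceil\tau/\delta\rceil,\qquad\alpha=1-\gamma\bigl((1+\varepsilon)^n-1\bigr).$$

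For every $x^0\in\mathcal X_T$, MPC is feasible at each step. If $\alpha>0$, the closed-loop solution satisfies

$$\int_0^\infty\|w\|^2\,\mathrm dt\le\frac{V(x^0)}\alpha,\qquad V(y(jn\delta))\le\Bigl(1-\frac\alpha\gamma\Bigr)^jV(x^0)\quad(j\in\mathbb N_0).$$

For fixed $\delta$, $\alpha$ tends to $1$ exponentially as $T\to\infty$.

Conversely, if MPC with some $T$ and $\delta$ is feasible and has finite cost for every $x^0\in\mathcal X_T$, then the DAE is stabilizable.

*Proof.* We use relaxed dynamic programming, cf. [18]. Let $w$ be optimal on $[0,T]$. Then $y(\delta)\in\mathcal X_{T-\delta}=\mathcal X_T$, which proves feasibility. Lemma 2 gives
$$V(y(T-\tau))\le\gamma\int_{T-\tau}^T\|w\|^2\le\varepsilon V_T(x^0).$$
Hence
$$\int_0^\delta\|w\|^2+V(y(\delta))\le\int_0^{T-\tau}\|w\|^2+V(y(T-\tau))\le(1+\varepsilon)V(x^0).$$

Now let $w$ be the closed-loop solution and $c=\int_0^{n\delta}\|w\|^2$. Applying the last inequality $n$ times gives $c+V(y(n\delta))\le(1+\varepsilon)^nV(x^0)$. Since $n\delta\ge\tau$, we also have $V(x^0)\le\gamma c$. Therefore
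$$\alpha c\le V(x^0)-V(y(n\delta)).$$
Both estimates follow by iteration. The converse is immediate from Definition 1. ∎

## 5 Conclusions and outlook

When $K(s)$ is finite-dimensional, Theorem 4 characterizes stabilizability and null controllability of linear DAEs in Hilbert space. For coercive stage costs, it thereby decides whether MPC without terminal conditions works for long horizons. The criterion involves no bound on the index. What matters is the Hautus condition and the distribution of the input curvature.

Several questions remain. For infinite-dimensional $K(s)$ we have proved the curvature condition to be sufficient only. We have not determined the least admissible horizon $\tau$ or the least control time. Semidefinite costs and control-state constraints are not treated.

## Appendix A. Classical results

**(A1) Paley–Wiener** [19]. A holomorphic function $g$ on $\sigma>0$, with values in a Hilbert space, is the Laplace transform of a function in $L^2(0,\infty)$ if, and only if, $\sup_{\sigma>0}\int\|g(\sigma+\mathrm ir)\|^2\,\mathrm dr<\infty$.

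**(A2) Beurling–Lax–Halmos** [19]. Every closed subspace of $L^2(0,\infty;W)$ that is invariant under right shifts is the range of an isometry $\Theta:L^2(0,\infty;\mathcal V)\to L^2(0,\infty;W)$ commuting with right shifts. Here $\mathcal V$ is separable and $\widehat{\Theta v}=\theta\widehat v$. The function $\theta$ is bounded and holomorphic on $\sigma>0$, and its strong boundary values are isometries almost everywhere.

**(A3) Douglas** [20]. Let $P,Q$ be bounded Hilbert space operators with the same target. Then $\|P^*p\|\le\beta\|Q^*p\|$ for all $p$ if, and only if, for each $z$ the equation $Q\xi=Pz$ has a solution with $\|\xi\|\le\beta\|z\|$.

**(A4) Harmonic majorants** [21]. If a subharmonic function on a domain lies below a superharmonic one, then some harmonic function lies between them.

## Appendix B. Proofs

**Lemma B.1.** Let $F(s):H\to H'$ be a holomorphic family of Hilbert space operators, each bounded below. The orthogonal projection $\Pi_F$ onto the range of $F$ is smooth, and $\Pi_F\,\partial\Pi_F=0$. If $\dim H<\infty$, then
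$$\Delta\log\det F^*F=4\|\partial\Pi_F\|_{\rm HS}^2 ,$$
where HS denotes the Hilbert–Schmidt norm. If the range of $F(s)$ is $K(s)$, then $\kappa=\|\partial\Pi\|^2$.

*Proof.* We have $\Pi_F=F(F^*F)^{-1}F^*$ and $\partial F^*=0$. Thus
$$\partial\Pi_F=(I-\Pi_F)F'(F^*F)^{-1}F^*.$$
In the finite-dimensional case, $\partial\log\det F^*F=\operatorname{tr}((F^*F)^{-1}F^*F')$, and therefore
$$\bar\partial\partial\log\det F^*F=\operatorname{tr}\bigl((F^*F)^{-1}F'^*(I-\Pi_F)F'\bigr)=\|\partial\Pi_F\|^2_{\rm HS}.$$
Finally, $LF=0$ gives $LF'=-\mathcal EF$. For $k=Fa$, the solution of least norm of $L\xi=\mathcal Ek$ is thus $-(I-\Pi)F'a=-(\partial\Pi)k$. Moreover, $\partial\Pi$ vanishes on $K(s)^\perp$. ∎

If (H$_\pm$) holds for one $\tau$, it holds for every larger one. We fix a suitable $\tau$ and write $Y=\mathcal X_\tau$, with norm $V_\tau^{1/2}$.

**Lemma B.2.** Assume (H$_+$). There is $\rho>0$ such that the following statements hold on $\Omega=\{\sigma>-\rho\}$. If (H$_-$) is also satisfied, they hold on $\Omega=\mathbb C$.

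(i) For $z\in Y$, the equation $L(s)\xi=z$ is solvable. Its solution of least norm, $M(s)z$, satisfies $\|M(s)z\|\le Ce^{C|\sigma|}\|z\|_Y$.

(ii) Near each point there are holomorphic families $R(s):Y\to W$ and $F(s)$ such that $L(s)R(s)=I_Y$, the range of $F(s)$ is $K(s)$, and $F(s)$ has a constant bounded left inverse.

(iii) $\Pi$ and $M$ are smooth, $\dim K(s)$ is constant, and $\kappa=\|\partial\Pi\|^2\le Ce^{C|\sigma|}$.

*Proof.* We first show, for every $s\in\mathbb C$ and $\xi\in W$, that

$$L(s)\xi\in Y\quad\Longrightarrow\quad\mathcal E\xi\in Y\ \text{ and }\ \|\mathcal E\xi\|_Y\le Ce^{\tau|\sigma|}\bigl(\|\xi\|+\|L(s)\xi\|_Y\bigr).\tag{8}$$

Let $w\in\mathfrak B_\tau$ be optimal for the initial value $L(s)\xi$, and put
$$z(t)=e^{st}\xi-\int_0^te^{s(t-r)}w(r)\,\mathrm dr.$$
Then $\dot z=sz-w$. The function $d=L(s)z-\mathcal Ew$ satisfies $d(0)=0$ and $\dot d=sd$, so it vanishes. Hence $\mathcal E\dot z=s\mathcal Ez-L(s)z=\mathcal Az$. Thus $z\in\mathfrak B_\tau$ has initial value $\mathcal E\xi$, and estimating its norm proves (8).

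Let $s_0$ be a point at which the Hautus condition is assumed. Then $M_0=M(s_0):Y\to K(s_0)^\perp$ is linear and bounded. By (8), $\mathcal EM_0$ is bounded on $Y$, and $\mathcal E$ maps $K(s_0)$ boundedly into $Y$. On the disc $|s-s_0|\,\|\mathcal EM_0\|<1/2$, define

$$R(s)=M_0\bigl(I+(s-s_0)\mathcal EM_0\bigr)^{-1},\qquad F(s)=\bigl(I-(s-s_0)R(s)\mathcal E\bigr)\big|_{K(s_0)}.$$

Then $LR=I_Y$, $\|R\|\le2\|M_0\|$, $LF=0$ and $\Pi(s_0)F=I$.

To see that $F(s)$ maps onto $K(s)$, let $k\in K(s)$ and $k'=k-F(s)\Pi(s_0)k$. Then $k'\in K(s)\cap K(s_0)^\perp$. By (8), $z=L(s_0)k'=(s_0-s)\mathcal Ek'$ lies in $Y$, so $k'=M_0z$. Now
$$0=L(s)k'=\bigl(I+(s-s_0)\mathcal EM_0\bigr)z$$
gives $z=0$, and so $k'=0$.

For $\operatorname{Re}s_0=0$, the radii of these discs are bounded below by some $\rho>0$. This proves (i) and (ii). Statement (iii) follows from Lemma B.1, the identity $M=(I-\Pi)R$, and (8) applied to $\xi\in K(s)$. ∎

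**Proof of Theorem 4(i).** Let $\Omega$ be the half-plane of Lemma B.2 for the first assertion, and $\Omega=\mathbb C$ for the second. Cutting off a solution leaves the error term in (2). We remove this term by a holomorphic division.

*Step 1: a weight on $\Omega$.* We may use the same $\sigma_0$ for both signs. By Lemma B.2, $\kappa$ is bounded by some constant $b$ on $\Omega\cap\{|\sigma|\le\sigma_0+3\}$. There, $\varphi_1=b\sigma^2/2$ satisfies $\Delta\varphi_1\ge\kappa$.

With $\varphi$ from (C$_+$), put $\varphi_2=\varphi+\lambda(\sigma-\sigma_0-2)$. For large $\lambda$ we have $\varphi_2<\varphi_1-1$ near the line $\sigma=\sigma_0+1$, and $\varphi_2>\varphi_1+1$ near the line $\sigma=\sigma_0+3$. Choose a smooth convex function $\ell$ with $\ell(t)=0$ for $t\le-1$ and $\ell(t)=t$ for $t\ge1$. Between the two lines, $\varphi_1+\ell(\varphi_2-\varphi_1)$ joins $\varphi_1$ to $\varphi_2$. Its Laplacian is at least
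$$(1-\ell')\Delta\varphi_1+\ell'\Delta\varphi_2\ge\kappa.$$
If $\Omega=\mathbb C$, do the same on the left.

Multiply the resulting function by $8$ and add a large multiple of the subharmonic function $\sqrt{1+\sigma^2}$. This yields $\psi\in C^2(\Omega)$ and $d>0$ with

$$\partial\bar\partial\psi\ge2\kappa,\qquad\|M(s)\|^2e^{-\psi(s)}\le Ce^{-3|\sigma|},\qquad\psi(s)\le2d|\sigma|+C.\tag{9}$$

*Step 2: division.* Let $f\in L^2(0,1;Y)$ and $\mu=M\widehat f$. By Plancherel's theorem,
$$\int\|\widehat f(\sigma+\mathrm ir)\|_Y^2\,\mathrm dr\le2\pi e^{2|\sigma|}\|f\|^2.$$
By (9), $\mu$ therefore belongs to $\mathcal H=L^2(\Omega,e^{-\psi};W)$. We claim that there is a holomorphic $g\in\mathcal H$ with $Lg=\widehat f$.

For $\eta\in C_c^\infty(\Omega;W)$, put $D\eta=\partial\eta-(\partial\psi)\eta$. Then $-D$ is the formal adjoint of $\bar\partial$ in $\mathcal H$, and $\bar\partial D=D\bar\partial-\partial\bar\partial\psi$. Hence

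$$\|D\eta\|_{\mathcal H}^2=\|\bar\partial\eta\|_{\mathcal H}^2+\iint_\Omega(\partial\bar\partial\psi)\|\eta\|^2e^{-\psi}\ge2\|(\partial\Pi)\eta\|_{\mathcal H}^2 .$$

Suppose $\eta=\Pi\eta$. Then $(I-\Pi)D\eta=(\partial\Pi)\eta$, and the last inequality gives $\|(I-\Pi)D\eta\|_{\mathcal H}\le\|\Pi D\eta\|_{\mathcal H}$. Since $\Pi\mu=0$,
$$|\langle D\eta,\mu\rangle_{\mathcal H}|\le\|\Pi D\eta\|_{\mathcal H}\|\mu\|_{\mathcal H}.$$
By the Riesz representation theorem there is $k=\Pi k\in\mathcal H$ with $\langle D\eta,k\rangle_{\mathcal H}=\langle D\eta,\mu\rangle_{\mathcal H}$ for all such $\eta$. Put $g=\mu-k$. Then $Lg=\widehat f$ almost everywhere, and $\langle D\eta,g\rangle_{\mathcal H}=0$ whenever $\eta=\Pi\eta$.

Next suppose that $\eta=(I-\Pi)\eta$ is supported in a disc on which $R$ is defined. Then $\Pi D\eta=-\Pi(\partial\Pi)\eta=0$. The function $g-R\widehat f$ takes values in $K(s)$, and $R\widehat f$ is holomorphic. Therefore
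$$\langle D\eta,g\rangle_{\mathcal H}=\langle D\eta,R\widehat f\rangle_{\mathcal H}=0.$$
By a partition of unity, $\langle D\eta,g\rangle_{\mathcal H}=0$ for every test function $\eta$. Weyl's lemma shows that $g$ is holomorphic.

*Step 3: return to the time domain.* By (9), $\iint_\Omega\|g\|^2e^{-2d|\sigma|}<\infty$. The mean value inequality on discs of radius $\rho$ gives
$$\int\|g(\sigma+\mathrm ir)\|^2\,\mathrm dr\le Ce^{2d|\sigma|}$$
for $\sigma\ge0$, and for all $\sigma$ if $\Omega=\mathbb C$. By (A1), $e^{-ds}g$ is the Laplace transform of some $w_f\in L^2(0,\infty;W)$, so that

$$L(s)\widehat{w_f}(s)=e^{-ds}\widehat f(s).\tag{10}$$

If $\Omega=\mathbb C$, we also apply (A1) to $e^{-ds}g(-s)$ and find that $w_f$ is supported in $[0,2d]$. The delay $d$ does not depend on $f$.

*Step 4: conclusion.* Let $T=d+1+\tau$, and let $w\in\mathfrak B_T$ have initial value $x^0$. The map $t\mapsto w(t+d+\cdot)|_{[0,\tau]}$ is continuous from $[0,1]$ to $\mathfrak B_\tau$. Thus $f(t)=y(t+d)$ defines an element of $L^2(0,1;Y)$.

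Let $\chi$ equal $1$ on $[0,d]$, vanish on $[d+1,\infty)$, and be affine in between. By (2),
$$L(s)\widehat{\chi w}(s)=x^0-e^{-ds}\widehat f(s).$$
By (10) and (1), $\chi w+w_f\in\mathfrak B_\infty$ has initial value $x^0$. Hence $\mathcal X_T=\mathcal X_\infty$. If $\Omega=\mathbb C$, this solution has compact support. ∎

**Proof of Theorem 4(ii) and (iii).** Let $\tau$ be as in Definition 1 and $Y=\mathcal X_\tau$.

*Step 1: the Hautus condition.* In the stabilizable case, let $n[x^0]\in\mathfrak B_\infty$ be the optimal solution. By Lemma 2, its norms in $L^2$ and in $L^1$ are at most $C\|x^0\|_Y$.

In the null controllable case, consider for $T\in\mathbb N$ the closed subspace of $\mathfrak B_\infty$ of solutions supported in $[0,T]$. The initial value map from this subspace to $Y$ is bounded, and the ranges cover $Y$. By Baire's theorem and the open mapping theorem, one of these maps is onto and open. For this $T$, every $x^0\in Y$ has a solution $n[x^0]$ supported in $[0,T]$ with norm at most $C\|x^0\|_Y$.

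In both cases $\xi=\widehat{n[x^0]}(s)$ solves $L(s)\xi=x^0$ with the required bound, on $\sigma\ge0$ and on $\mathbb C$ respectively. This proves (ii). In particular, Lemma B.2 applies.

*Step 2: solutions starting at rest generate $K(s)$.* Let $\mathfrak N$ be the space of solutions in $\mathfrak B_\infty$ with initial value zero. In the null controllable case, require in addition that they be supported in $[0,T+1]$. By (1), $Q(s)w=\widehat w(s)$ maps $\mathfrak N$ into $K(s)$. The family $Q$ is holomorphic on $\sigma>0$, or entire, respectively. Where $|\sigma|\ge1$, it satisfies $\|Q(s)\|\le Ce^{C|\sigma|}$.

Let $k\in K(s)$. Since $e^{st}k$ is a solution, $\|\mathcal Ek\|_Y\le Ce^{\tau|\sigma|}\|k\|$. With $n=n[\mathcal Ek]$, put
$$w_k=\mathbf 1_{[0,1]}\,e^{s\,\cdot}k+e^s\Sigma_1n-n.$$
The first two terms form a solution with initial value $\mathcal Ek$. Hence

$$w_k\in\mathfrak N,\qquad Q(s)w_k=k,\qquad\|w_k\|\le Ce^{C|\sigma|}\|k\|.\tag{11}$$

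*Step 3: the potential.* Under the hypothesis of (iii), $m=\dim K(s)$ is finite and constant. If $m=0$, take $\varphi=0$. Otherwise, by Step 2, $Q(s)$ has rank $m$. For $|\sigma|\ge1$, its nonzero singular values lie between $C^{-1}e^{-C|\sigma|}$ and $Ce^{C|\sigma|}$. Let $\varphi(s)$ be the logarithm of the product of their squares. Then $|\varphi|\le C|\sigma|$.

Locally, write $Q=FP$ with $F$ from Lemma B.2. The factor $P$ is onto, and it is holomorphic because $F$ has a constant left inverse. Thus
$$\varphi=\log\det F^*F+\log\det PP^*.$$
Both terms are smooth. The second is subharmonic by Lemma B.1, applied to $s\mapsto P(\bar s)^*$. By (3), $\Delta\varphi\ge4\kappa\ge\kappa$. ∎

**Proof of Proposition 10.** Since $\|E^j\|=(j!)^{-\nu}$, the inverse of $sE-I$ is bounded on $|s|\le2$. Let $r=|s|>2$ and $n=\lfloor r^{1/\nu}\rfloor$. The equation $L(s)(x,u)=Ez$ reads
$$u=-x_0,\qquad sk^{-\nu}x_{k-1}-x_k=k^{-\nu}z_{k-1}\quad(k\ge1).$$
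Put $x_n=0$ and solve outwards:
$$x_k=sk^{-\nu}x_{k-1}-k^{-\nu}z_{k-1}\quad(k>n),\qquad x_{k-1}=\frac{k^\nu}{s}x_k+\frac{z_{k-1}}s\quad(1\le k\le n).$$

Each step multiplies the preceding entry by a factor of modulus at most $1$, and adds a term of modulus at most $|z_{k-1}|/r$. For $|k-n|\ge\sqrt n+1$, the modulus of the factor is at most $e^{-c/\sqrt n}$, where $c=c(\nu)>0$. A product of $j$ consecutive factors on either side is therefore bounded by $Ce^{-cj/\sqrt n}$. Young's inequality gives
$$\|x\|+|u|\le C\sqrt n\,r^{-1}\|z\|\le Cr^{-1+1/(2\nu)}\|z\|.$$
By (A3), this proves (4). For $\nu>1$, the function $\beta$ is square integrable and Corollary 7 applies.

For $\nu\le1$, every solution satisfies $\|u^{(k)}\|_{L^2(0,T)}\le C_T\,k!$ for all $k$ and finite $T$. Hence $u$ is real analytic, including at $t=0$. The value $(Ex)(0)$ determines all derivatives $u^{(k)}(0)$, and so it determines the solution. Thus $u=1$, $x=-e_0$ is the only solution with its initial value. This value lies in every $\mathcal X_\tau$ with $\tau<\infty$, but not in $\mathcal X_\infty$. ∎

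**Proof of Theorem 11.** Let $\mathfrak N$ be the space of solutions in $\mathfrak B_\infty$ with initial value zero. It is closed and invariant under right shifts. Let $\Theta$ and $\theta$ be as in (A2), with $\mathfrak N$ the range of $\Theta$.

*Step 1: solutions of finite cost.* The optimal solutions form $\mathfrak B_\infty\ominus\mathfrak N$. Each $w\in\mathfrak B_\infty$ is therefore uniquely of the form $w=n[x^0]+\Theta v$, where $n[x^0]$ is optimal and $v=\Theta^*w$. Moreover,
$$\|w\|_{L^2}^2=V(x^0)+\|v\|_{L^2}^2.$$
Since $\Theta^*$ commutes with left shifts, we also have $\|\Sigma_t^*w\|^2_{L^2}=V(y(t))+\|\Sigma_t^*v\|^2_{L^2}$. Subtraction gives (7).

The left shifts preserve the solutions with $v=0$. They induce a $C_0$-semigroup on $\mathcal X$, which is exponentially stable by Lemma 2. This proves (iii).

*Step 2: arbitrary solutions.* For $t>0$, the elements of $\mathfrak B_\infty$ that vanish on $[0,t]$ form the space $\Sigma_t\mathfrak N=\Theta\Sigma_tL^2$. Thus two elements of $\mathfrak B_\infty$ agree on $[0,t]$ if, and only if, they have the same $x^0$ and their inputs $v$ agree on $[0,t]$.

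Any solution on $[0,\infty)$ has $y(t)\in\mathcal X_\tau=\mathcal X$. It therefore agrees on $[0,t]$ with an element of $\mathfrak B_\infty$. This defines $v$ consistently on each $[0,t]$, and both (7) and commutation with left shifts carry over. Injectivity follows from (7). For given $(x^0,v)$, the solutions $n[x^0]+\Theta(\mathbf 1_{[0,t]}v)$, restricted to $[0,t]$, fit together to a solution with these data. This proves (i) and (ii).

*Step 3: the dimension.* By (11), $K(s)=\theta(s)\mathcal V$ for $\sigma>0$. Hence $\dim K(s)\le\dim\mathcal V$, which settles the infinite-dimensional case. If $\dim K(s)=m<\infty$, then by Lemma B.2 the operator $\theta$ has rank $m$ throughout $\sigma>0$. Its strong boundary values have rank at most $m$. They are isometries, so $\dim\mathcal V\le m$. ∎

## References

1. Ilchmann A, Leben L, Witschel J, Worthmann K. Optimal control of differential-algebraic equations from an ordinary differential equation perspective. arXiv:1806.09518.
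2. Petreczky M, Zhuk S. Solutions of differential-algebraic equations as outputs of LTI systems: application to LQ control problems. *Automatica* 84 (2017).
3. Ilchmann A, Witschel J, Worthmann K. Model predictive control for singular differential-algebraic equations. arXiv:2202.03256.
4. Gernandt H, Reis T. Linear-quadratic optimal control for abstract differential-algebraic equations. arXiv:2402.08762.
5. Alalabi A, Morris K. Finite-time linear-quadratic optimal control of partial differential-algebraic equations. arXiv:2404.03766.
6. Alalabi A, Bociu L, Jacob B, Morris K. On solvability of irregular infinite-dimensional differential-algebraic equations. arXiv:2611.12721.
7. Russell DL, Weiss G. A general necessary condition for exact observability. *SIAM J Control Optim* 32 (1994).
8. Jacob B, Zwart H. Counterexamples concerning observation operators for $C_0$-semigroups. *SIAM J Control Optim* 43 (2004).
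9. Miller L. Controllability cost of conservative systems: resolvent condition and transmutation. *J Funct Anal* 218 (2005).
10. Jacob B, Zwart H. On the Hautus test for exponentially stable $C_0$-groups. *SIAM J Control Optim* 48 (2009).
11. Weiss G, Rebarak R. Optimizability and estimatability for infinite-dimensional linear systems. *SIAM J Control Optim* 39 (2000).
12. Kunisch K, Wang G, Yu H. Frequency-domain criterion on the stabilizability for infinite-dimensional linear control systems. *J Math Pures Appl* (2025).
13. Hörmander L. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math* 113 (1965).
14. Skoda H. Morphismes surjectifs de fibrés vectoriels semi-positifs. *Ann Sci École Norm Sup* 11 (1978).
15. Treil S, Wick BD. Analytic projections, the corona problem and geometry of holomorphic vector bundles. *J Amer Math Soc* 22 (2009).
16. Opmeer MR, Staffans OJ. Optimal control on the doubly infinite continuous time axis and coprime factorizations. *SIAM J Control Optim* 52 (2014).
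17. Staffans OJ. *Well-Posed Linear Systems.* Cambridge University Press, 2005.
18. Grüne L, Rantzer A. On the infinite horizon performance of receding horizon controllers. *IEEE Trans Automat Control* 53 (2008).
19. Rosenblum M, Rovnyak J. *Hardy Classes and Operator Theory.* Oxford University Press, 1985.
20. Douglas RG. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc Amer Math Soc* 17 (1966).
21. Armitage DH, Gardiner SJ. *Classical Potential Theory.* Springer, 2001.
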